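# Learning Spherical Gaussian Mixtures in Polynomial Time: Sample Complexity and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ identity-covariance Gaussians in $\mathbb R^d$ can be learned to total variation error $\varepsilon$ from $\tilde O(kd/\varepsilon^2)$ samples. Polynomial-time learners are also known, but it has remained open whether one algorithm can have both guarantees when $k$ grows. We show that none can, assuming the tensor PCA conjecture. At sufficiently small inverse-polynomial accuracy and for $d\ge k$, every polynomial-time learner needs $k^{3-o(1)}/\varepsilon^2$ samples. This holds even if the means lie in the unit ball and the learner only has to output a sampler.

For bounded means we also give an unconditional polynomial-time algorithm that uses $(kd+k^3)/\varepsilon^2$ samples, up to subpolynomial factors. The lower bound is therefore sharp, and the gap closes at $d=k^2$. Finally, we treat arbitrary mixing distributions on a ball. For $d\ge\varepsilon^{-2}$, the sample complexity is $d/\varepsilon^4$ without a time constraint and $d/\varepsilon^4+\varepsilon^{-8}$ in polynomial time, again up to subpolynomial factors. The last lower bound assumes the conjectured threshold for non-Gaussian component analysis.

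## 1 Introduction

Let $X=\theta+Z$, where $\theta$ has an unknown distribution $G$ and $Z\sim N(0,I_d)$ is independent of $\theta$. Density estimation asks for an approximation to the law of $X$. It needs no separation between components and no lower bound on their weights. When $G$ has $k$ atoms, $\tilde\Theta(kd/\varepsilon^2)$ samples are necessary and sufficient [1, 2], but the estimator attaining this bound takes exponential time.

Doss, Wu, Yang and Zhou [9] observed that no polynomial-time algorithm was known to attain this rate, even for constant $k$. They posed efficient estimation at the optimal rate as an open problem. He and Cheng [12] solved it for fixed $k$ and bounded means, with constants that depend on $k$. For growing $k$, Diakonikolas and Kane [7] gave a learner with $\mathrm{poly}(d,k,1/\varepsilon)$ time and samples when the means have norm $O(\sqrt{\log k})$. A further estimator that is jointly polynomial in $k$ appears in [22]. These results leave open whether polynomial time has a price in samples, and how large that price is.

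**Our Work and Contributions.** We determine the price for means in a ball of constant radius. In the table, all parameters are polynomially related and subpolynomial factors are omitted. The constant $B_0$ is absolute.

| Mixing distribution | Unrestricted time | Polynomial time |
|---|---|---|
| $k$ atoms, $d\ge k$, $\varepsilon\le k^{-B_0}$ | $kd/\varepsilon^2$ | $(kd+k^3)/\varepsilon^2$ |
| arbitrary, $d\ge\varepsilon^{-2}$ | $d/\varepsilon^4$ | $d/\varepsilon^4+\varepsilon^{-8}$ |

All upper bounds and the statistical lower bounds are unconditional. The necessity of $k^3/\varepsilon^2$ assumes the tensor PCA conjecture. The necessity of $\varepsilon^{-8}$ assumes its counterpart for non-Gaussian component analysis (NGCA).

The reduction from tensor PCA has three steps. We first hide the unknown spike among many known ones, so that a learner cannot tell which one matters. We then convert a single Gaussian tensor into nearly independent samples from a finite mixture, losing only a constant factor in signal strength (Theorem 3.1). Last, we extract almost all spikes from an arbitrary accurate sampler (Theorem 3.2). The matching algorithm compresses moment tensors recursively and corrects the first-order error at every level (Theorem 3.5).

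**Related Literature.** Three lines of work are closest to ours.

The first concerns hardness. The superpolynomial lower bounds for density estimation in [4, 8] use components with an unknown, highly anisotropic covariance. For isotropic mixtures, low-degree lower bounds are known for clustering [11], which is a different task. We are not aware of an earlier separation from $kd/\varepsilon^2$ for density estimation with identity covariance.

The second concerns moment algorithms. Recursive compression of tensors is due to Liu and Li [16] and was developed in [7]. He and Cheng [12] estimate the tensor components with exactly one direction outside a principal subspace, so that only second-order errors remain. Our algorithm combines these two ideas. Applying the correction at every level is what gives the sharp dependence on $k$.

The third supplies tools for the reduction. Theorem 3.1 is a constructive instance of Le Cam's equivalence between local experiments and Gaussian shifts [15]. Theorem 3.2 adapts reweighting from robust mean estimation [6] and random contraction from tensor decomposition [17, 20].

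## 2 Preliminaries and Problem Statement

Write $\gamma$ for the standard Gaussian measure and $\|\cdot\|_s$ for the $L^s(\gamma)$ norm. The Euclidean or Frobenius norm is $|\cdot|$, and $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. Constants $c,C$ may change between lines. We count real arithmetic operations, allow Gaussian and uniform sampling, and solve eigenvalue problems and semidefinite programs to inverse-polynomial accuracy.

**Learning Mixtures.** Let $P_G=G*N(0,I_d)$ and $f_G=dP_G/d\gamma$. Let $\mathcal G_d(R)$ contain all distributions on the centered ball of radius $R$, and let $\mathcal G_{k,d}(R)$ contain those with at most $k$ atoms.

A learner returns either a *sampler*, which is a randomized circuit with output law $\hat P$, or an *evaluator*, which is a circuit computing a nonnegative function $\hat p$. It has accuracy $\varepsilon$ on a class if, for every $G$ in the class, its output is within total variation distance $\varepsilon$ of $P_G$ with probability at least $2/3$. For an evaluator, this distance is half the $L^1$ error.

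**Hermite Expansions.** Let $\mathrm{He}_\ell(x)=\mathbb E(x+\mathrm iW)^{\otimes\ell}$ with $W\sim\gamma$. For symmetric tensors $A_\ell$ and $F=\sum_\ell\langle A_\ell,\mathrm{He}_\ell\rangle/\ell!$, orthogonality and Gaussian hypercontractivity give
$$
\|F\|_2^2=\sum_\ell\frac{|A_\ell|^2}{\ell!},\qquad
\|F\|_s^2\le\sum_\ell(s-1)^\ell\frac{|A_\ell|^2}{\ell!}\quad(s\ge2).\tag{2.1}
$$
If $F\in L^2(\gamma)$ is the density of $X$ with respect to $\gamma$, then $A_\ell=\mathbb E\,\mathrm{He}_\ell(X)$. For $F=f_G$, this is the moment tensor $M_\ell=\mathbb E\theta^{\otimes\ell}$.

Put $h=\mathrm{He}_4/\sqrt{24}$, viewed as a vector in the space of symmetric 4-tensors. Under $\gamma$ it has mean zero and identity covariance.

**Hardness Assumptions.** An algorithm *recovers* a unit vector $u\in\mathbb R^m$ if, for all large $m$, it returns a unit vector $v$ with $|\langle u,v\rangle|\ge1/2$ with probability at least $1/2$. In both assumptions, $u$ is uniform on the sphere.

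**Assumption 2.1 (Tensor PCA).** *For every $\eta>0$, no polynomial-time algorithm recovers $u$ from $m^{1-\eta}u^{\otimes4}+W$, where $W$ has independent standard Gaussian entries.*

This is the usual conjecture for the model of [19]. It is supported by sum-of-squares and low-degree lower bounds [13, 14], and by reductions from a hypergraph planted clique conjecture [3]. It is the only assumption we use for finite mixtures.

For arbitrary mixtures, let $\nu_m$ be the law of $\vartheta+\sqrt{1-1/m}\,Z$. Here $Z\sim N(0,1)$, and independently $\vartheta=\pm1$ with probability $1/(2m)$ each and $\vartheta=0$ otherwise.

**Assumption 2.2 (NGCA).** *For every $\eta>0$, no polynomial-time algorithm recovers $u$ from $m^{4-\eta}$ independent vectors that have law $\nu_m$ along $u$ and are independently standard Gaussian on $u^\perp$.*

The law $\nu_m$ matches three Gaussian moments, has fourth cumulant $(1-3/m)/m$, and satisfies $\chi^2(\nu_m\|\gamma)=O(m^{-2})$; see Appendix B. Thus Assumption 2.2 is an instance of the hard regime $N\lambda^2\ll m^2$ for order-four NGCA with $N$ samples and signal $\lambda$. Dudeja and Hsu [10] give evidence for hardness in that regime.

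## 3 Main Results

Both lower bounds use an orthonormal frame $u_1,\dots,u_m$ and a signal level $\lambda$. Throughout, we write
$$
S=\sum_{j=1}^m u_j^{\otimes4},\qquad \kappa=\lambda\sqrt m=|\lambda S|.
$$
We first develop the two tools for the reduction. We then prove the lower bounds, give the algorithm, and combine them in Theorem 3.7.

### 3.1 Sample Synthesis

Work on $\mathbb R^p$, and let $D$ be the dimension of the space in which $h$ takes values. Set $K=9p^2$. Then $D\le K^2$, and (2.1) gives $\mathbb E_\gamma|h|^4\le K^4$.

Fix $n$. For $b\in\mathbb R^D$, let $\xi_b=\langle b,h\rangle/\sqrt n$, and let $\bar\xi_b$ be $\xi_b$ clipped to $[-1/2,1/2]$. Define a density with respect to $\gamma$ by
$$
q_b=(1+\bar\xi_b)/Z_b,\qquad Z_b=1+\mathbb E_\gamma\bar\xi_b.
$$
Rejection sampling draws from $q_b$ in a constant expected number of trials.

> **Algorithm 1 (Sample Synthesis).** The input is $T\in\mathbb R^D$. Set $H_0=0$ and $v_i=2-i/n$. For $i=0,\dots,n-1$:
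> 1. Set $b_i=(T-H_i)/v_i$.
> 2. Draw $X_{i+1}$ from $q_{b_i}\gamma$.
> 3. Set $\Delta_i=h(X_{i+1})/\sqrt n$ and $H_{i+1}=H_i+\Delta_i$.

**Theorem 3.1 (Sample Synthesis).** *There is an absolute constant $C_0$ with the following property. If $n\ge K^{C_0}$, $|\mu|\le K$ and $T\sim N(2\mu,2I_D)$, then the law of $(X_1,\dots,X_n)$ is within total variation distance $C/K$ of $(q_\mu\gamma)^{\otimes n}$.*

The algorithm does not know $\mu$. It steers $H_i$ like a Brownian bridge toward $T$, and averaging over $T$ turns that bridge into a Brownian motion with drift $\mu$. The proof compares likelihoods directly.

*Proof.* Write $O_*(x)$ for a quantity of norm at most $K^Cx$, with $C$ absolute. For every real $\xi$ and its clipped value $\bar\xi$,
$$
|\bar\xi-\xi|\le\min(2\xi^2,4|\xi|^3),\qquad
|\log(1+\bar\xi)-\xi+\xi^2/2|\le C|\xi|^3.
$$
Let $|b|\le K^2$. Then $1/3\le q_b\le3$, $\|q_b-1\|_2\le2|b|/\sqrt n$, and $Z_b=1+O_*(n^{-3/2})$. For $X\sim q_b\gamma$ and $\Delta=h(X)/\sqrt n$, it follows that
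$$
\mathbb E\Delta=\frac bn+O_*(n^{-3/2}),\qquad
\mathbb E\Delta\Delta^\top=\frac In+O_*(n^{-3/2}),\qquad
\mathbb E|\Delta|^4=O_*(n^{-2}).\tag{3.1}
$$
Call a remainder *negligible* if its conditional expected absolute value is $O_*(n^{-3/2})$. For every $|b'|\le K^2$, up to a negligible remainder,
$$
\log q_{b'}(X)=\langle b',\Delta\rangle-\tfrac12\langle b',\Delta\rangle^2.\tag{3.2}
$$

Stop the process when $|b_i|$ first exceeds $K^2$. We have $\mathbb E|b_0|^2\le2K^2$ and
$$
b_{i+1}-b_i=(b_i/n-\Delta_i)/v_{i+1}.
$$
By (3.1), the stopped process is the sum of $b_0$, a martingale of total variance at most $3D$, and a drift of size $O_*(n^{-1/2})$. For large $C_0$, Chebyshev's inequality bounds the probability of stopping by $C/K^2$.

Let $\Phi_i$ be the logarithm of the $N(0,v_iI)$ density at $T-H_i$. Expanding the square gives
$$
\Phi_{i+1}-\Phi_i=\frac{v_i}{v_{i+1}}\Big(\langle b_i,\Delta_i\rangle-\frac{|b_i|^2}{2n}\Big)-\frac{|\Delta_i|^2}{2v_{i+1}}+\frac D2\log\frac{v_i}{v_{i+1}}.
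$$
Now use $v_i/v_{i+1}=1+1/(nv_{i+1})$, together with (3.2) for $b'=b_i$ and $b'=\mu$. Before stopping, and up to a negligible remainder,
$$
\log\frac{q_{b_i}}{q_\mu}(X_{i+1})-(\Phi_{i+1}-\Phi_i)+\langle\mu,\Delta_i\rangle-\frac{|\mu|^2}{2n}
=\frac12\Big\langle\Delta_i\Delta_i^\top-\frac In,\ \mu\mu^\top-b_ib_i^\top+\frac I{v_{i+1}}\Big\rangle.\tag{3.3}
$$
By (3.1), the right side has conditional mean $O_*(n^{-3/2})$ and conditional variance $O_*(n^{-2})$. Hence the stopped sum of the left sides has expected absolute value $O_*(n^{-1/2})$.

Let $\mathbb Q$ be the joint law of $(T,X_1,\dots,X_n)$ in the algorithm. Under a second law $\mathbb P$, draw the $X_i$ independently from $q_\mu\gamma$ and then draw $T\sim N(H_n+\mu,I)$. The logarithms of the two Gaussian factors are, respectively,
$$
\Phi_0+\langle\mu,T\rangle-|\mu|^2
\quad\text{and}\quad
\Phi_n+\langle\mu,T-H_n\rangle-|\mu|^2/2.
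$$
Therefore $\Lambda=\log(d\mathbb Q/d\mathbb P)$ is exactly the sum of the left sides of (3.3). We conclude that
$$
\mathrm{TV}(\mathbb Q,\mathbb P)=\mathbb E_{\mathbb Q}(1-e^{-\Lambda})_+\le C/K^2+O_*(n^{-1/2}).
$$
Taking $C_0$ large and discarding $T$ proves the theorem. ∎

### 3.2 Frame Recovery

An improper learner need not reveal any parameters. We show that most of the frame can nevertheless be extracted from its output.

**Theorem 3.2 (Frame Recovery).** *Fix $A,\eta>0$, and let $m\le d\le m^A$ and $m^{-A}\le\kappa\le m^{-\eta}$. Suppose that a law $P=f\gamma$ on $\mathbb R^d$ satisfies*
$$
\|f-1\|_2\le C\kappa,\qquad |\mathbb E_P\mathrm{He}_4-\lambda S|=o(\kappa).\tag{3.4}
$$
*Given $\lambda$ and a sampler or evaluator within distance $\varepsilon=C\kappa m^{-\eta}$ of $P$, a polynomial-time algorithm returns a list of unit vectors with the following property. With probability $1-o(1)$, for all but $o(m)$ indices $j$, some listed vector $v$ has $|\langle v,u_j\rangle|\ge0.9$.*

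*Proof.* We may assume that we have a sampler. Indeed, if an evaluator has density ratio $\hat f$ with respect to $\gamma$, then
$$
\|\min(\hat f,2)-f\|_1\le2\varepsilon+\|f-1\|_2^2=O(\varepsilon).
$$
Rejection sampling then gives a sampler of accuracy $O(\varepsilon)$.

*Step 1: estimating $S$.* Fix an integer $s\ge2$, depending only on $A$ and $\eta$, such that $\varepsilon^{1-1/s}=O(\kappa)$. For every unit symmetric tensor $V$, Cauchy–Schwarz and (2.1) give
$$
|\mathbb E_P\langle V,h\rangle^2-1|\le C\kappa,\qquad
\mathbb E_P\langle V,h\rangle^{2s}\le C_s.
$$
Draw $M$ points from the sampler, and let $Y_i'$ be their images under $h$. Couple these with the images $Y_i$ of independent points from $P$. Take $M$ to be a sufficiently large polynomial in $m$. With probability $1-o(1)$:

- At most $2\varepsilon M$ indices have $Y_i'\ne Y_i$.
- The empirical mean of the $Y_i$ is within $\varepsilon$ of $\mathbb E_Ph$.
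- The two moment bounds above hold for the empirical law of the $Y_i$, for all $V$, with larger constants.

The last two statements follow from Chebyshev's inequality for the moment tensors of orders $1$, $2$ and $2s$, whose total variances are polynomial in $m$. On this event, Hölder's inequality shows that any weights $c_i\in[0,1]$ with average at most $4\varepsilon$ satisfy
$$
\frac1M\sum_i c_i\langle V,Y_i\rangle^2\le C\varepsilon^{1-1/s}\le C\kappa.\tag{3.5}
$$

Among weights $w_i\in[0,1]$ with average at least $1-2\varepsilon$, minimize
$$
\Big\|\frac1M\sum_iw_iY_i'Y_i'^\top\Big\|_{\rm op}
$$
to additive accuracy $\kappa$. This is a semidefinite program. Its value is at most $1+C\kappa$, because the indicator of the unchanged indices is feasible.

Put $c_i=1-w_i\mathbf 1\{Y_i'=Y_i\}$, whose average is at most $4\varepsilon$. By (3.5), the unchanged indices contribute at least $1-C\kappa$ to the weighted second moment in every direction. The changed indices therefore contribute at most $C\kappa$. Now
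$$
\frac1M\sum_iw_iY_i'-\frac1M\sum_iY_i
=\frac1M\sum_{Y_i'\ne Y_i}w_iY_i'-\frac1M\sum_ic_iY_i.
$$
By Cauchy–Schwarz in each direction, both terms on the right have norm $O(\sqrt{\varepsilon\kappa})=o(\kappa)$. Multiplying the weighted mean by $\sqrt{24}/\lambda$ gives a tensor within $o(\sqrt m)$ of $S$.

*Step 2: rounding.* Project this tensor onto the convex set of symmetric tensors satisfying
$$
|T(x,\cdot,\cdot,\cdot)|\le|x|\quad\text{for all }x.\tag{3.6}
$$
This is another semidefinite program. The set contains $S$, so the result $T$ still satisfies $|T-S|^2=o(m)$.

The tensors $u_j^{\otimes4}$ are orthonormal. Hence $\langle T,u_j^{\otimes4}\rangle\ge1-10^{-4}$ for all but $o(m)$ indices. For such an index, (3.6) gives $|T(u_j,u_j,\cdot,\cdot)|\le1$, and thus
$$
|T(u_j,u_j,\cdot,\cdot)-u_ju_j^\top|\le0.015.
$$

Draw a $d\times d$ standard Gaussian matrix $g$, and form $T[g]=\sum_{a,b}g_{ab}T_{ab}$, where $T_{ab}=T(e_a,e_b,\cdot,\cdot)$. The matrix Gaussian series inequality [21] states that
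$$
\mathbb E\|T[g]\|_{\rm op}\le\Big(2\log(2d)\,\Big\|\sum_{a,b}T_{ab}^2\Big\|_{\rm op}\Big)^{1/2}.
$$
By (3.6), this is at most $t:=\sqrt{2\log(2d)}$.

Write $g=\xi u_ju_j^\top+g'$, where $\xi\sim N(0,1)$ is independent of $g'$. Jensen's and Markov's inequalities give $\|T[g']\|_{\rm op}\le2t$ with probability at least $1/2$. Independently, $\xi\ge200t$ with probability $m^{-O(1)}$. When both events occur,
$$
\|T[g]/\xi-u_ju_j^\top\|_{\rm op}\le0.025,
$$
so a top eigenvector $v$ of $T[g]$ has $\langle v,u_j\rangle^2\ge0.95$. List the top eigenvectors from polynomially many independent trials. A union bound over $j$ completes the proof. ∎

### 3.3 Computational Lower Bounds

Set $p=2m-1$. We need a finite mixture whose only detectable feature is $S$.

**Lemma 3.3.** *Let $0<\lambda\le m^{-13}$, with $m$ large. There is a number $s\ge1$, computable from $m$ and $\lambda$, with the following property. For every frame $u_1,\dots,u_m$ in $\mathbb R^p$, there is $G\in\mathcal G_{4m,p}(1)$ such that the density ratio $f$ of $X/s$, for $X\sim P_G$, satisfies*
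$$
\big\|f-1-\lambda\langle S,h\rangle/\sqrt{24}\big\|_2\le C\kappa/m^2.\tag{3.7}
$$

*Proof.* Put $\delta=m^{-3}$, $a=(\lambda/\delta)^{1/4}$, $\sigma^2=\delta a^2$ and $s^2=1+\sigma^2$. Then $a^2\le m^{-5}$. Complete the frame to an orthonormal basis with $w_1,\dots,w_{m-1}$.

Give each point $\pm au_j$ mass $\delta/2$. Spread the remaining mass equally over the points $\pm bw_i$, where $b^2=\sigma^2(m-1)/(1-m\delta)$. This distribution is symmetric, has $4m-2$ atoms of norm at most $a$, and has covariance $\sigma^2I$.

For $W\sim\gamma$ independent of $\theta$,
$$
\mathbb E e^{\langle z,X/s\rangle-|z|^2/2}=\mathbb E e^{\langle z,\theta+\mathrm i\sigma W\rangle/s}.
$$
Thus $\mathbb E\,\mathrm{He}_\ell(X/s)=s^{-\ell}A_\ell$, where $A_\ell=\mathbb E(\theta+\mathrm i\sigma W)^{\otimes\ell}$. The odd coefficients and $A_2$ vanish. Also $A_4=M_4-3\sigma^4\mathrm{Sym}(I\otimes I)$, so
$$
|s^{-4}A_4-\lambda S|\le\frac{b^4}{\sqrt{m-1}}+3\sigma^4p+2\sigma^2\kappa\le C\delta m\kappa=C\kappa/m^2.
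$$
For even $\ell\ge6$, we have $|A_\ell|\le(a+\sigma\sqrt{p+\ell})^\ell\le(3a\sqrt\ell)^\ell$. Consequently,
$$
\sum_{\ell\ge6}|A_\ell|^2/\ell!\le\sum_{\ell\ge6}(9ea^2)^\ell\le Ca^{12}\le C\lambda^2/m^4.
$$
The lemma follows from (2.1). ∎

**Theorem 3.4 (Computational Lower Bounds).** *There is an absolute constant $B_0\ge1$ such that the following statements hold for every $\eta\in(0,1)$.*

*(i) Suppose Assumption 2.1 holds. Fix $\alpha\ge1$ and $B\ge B_0$, and set $d=\lceil k^\alpha\rceil$ and $\varepsilon=k^{-B}$. No polynomial-time learner has accuracy $\varepsilon$ on $\mathcal G_{k,d}(1)$ with $k^{3-\eta}/\varepsilon^2$ samples for all large $k$.*

*(ii) Suppose Assumption 2.2 holds. Fix $\alpha\ge2$ and set $d=\lceil\varepsilon^{-\alpha}\rceil$. No polynomial-time learner has accuracy $\varepsilon$ on $\mathcal G_d(1)$ with $\varepsilon^{-8+\eta}$ samples for all small $\varepsilon$.*

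Part (i) also applies to any larger class, such as mixtures with unbounded means or axis-aligned covariances.

*Proof of (i).* Suppose such a learner exists. Put $k=4m$, $\eta'=\eta/5$ and $\beta=m^{1-\eta'}/\sqrt2$. We are given a tensor PCA instance with signal $m^{1-\eta'}$. Add and subtract an independent noise tensor, and divide by $\sqrt2$. Given $u$, this produces two independent instances $T^{(1)},T^{(2)}$ with signal $\beta$.

*Hiding the spike.* Extend $T^{(1)}$ to a tensor on $\mathbb R^p$ by filling the new entries with independent standard Gaussians. Add $\beta\sum_{i=m+1}^pe_i^{\otimes4}$, symmetrize, and apply a Haar orthogonal matrix $O$. Given $O$ and $u$, the resulting tensor $T'$ has law $N(\beta S,I_D)$ for the frame
$$
u_1=O(u,0),\qquad u_j=Oe_{m+j-1}\quad(2\le j\le m).
$$
This frame is uniformly distributed, and in particular exchangeable.

*Generating samples.* Set
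$$
n=\lfloor6m^{3-4\eta'}/\varepsilon^2\rfloor,\qquad\lambda=\beta\sqrt{12/n}.
$$
For large $m$, we have $n\ge k^{3-\eta}/\varepsilon^2$, $\kappa\sim\varepsilon m^{\eta'}$ and $n\kappa^2\le6m^3$. Choose $B_0$ so that $n\ge K^{C_0}$ and $\lambda\le m^{-13}$.

Run Algorithm 1 on $\sqrt2\,T'$. By Theorem 3.1, its output is within $o(1)$ of $(q_\mu\gamma)^{\otimes n}$, where $\mu=\beta S/\sqrt2$. Our choice of $\lambda$ makes $\xi_\mu=\lambda\langle S,h\rangle/\sqrt{24}$. The clipping bound and (2.1) give
$$
\|q_\mu-1-\xi_\mu\|_2\le C\|\xi_\mu\|_4^2\le C\kappa^2.
$$
Let $f$ be as in Lemma 3.3. Since $q_\mu\ge1/3$,
$$
n\,\chi^2(f\gamma\,\|\,q_\mu\gamma)\le Cn(\kappa^2/m^4+\kappa^4)=o(1).
$$
Multiply the generated points by $s$ and append $d-p$ standard Gaussian coordinates. For every frame, the resulting sample is within $o(1)$ of an independent sample from $P_G$ for some $G\in\mathcal G_{k,d}(1)$. The learner therefore succeeds with probability at least $2/3-o(1)$.

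*Recovering the spike.* Undo the scaling in the learner's output. The target then satisfies (3.4), by (3.7), so we can apply Theorem 3.2. The expected fraction of frame vectors having correlation at least $0.9$ with a listed vector is at least $2/3-o(1)$.

Given $O$ and $u$, the law of the list depends only on $S$. By exchangeability, $u_1$ has such a listed vector with probability at least $2/3-o(1)$.

Restrict each listed vector to $\mathbb R^p$, apply $O^\top$, keep the first $m$ coordinates, and normalize, discarding zero vectors. A vector with correlation at least $0.9$ with $u_1$ becomes one with correlation at least $0.9$ with $u$. Return the candidate maximizing $\langle T^{(2)},v^{\otimes4}\rangle$. With probability $1-o(1)$, these scores equal $\beta\langle u,v\rangle^4+O(\sqrt{\log m})$ simultaneously over the list. Hence we recover $u$, contradicting Assumption 2.1. ∎

*Proof of (ii).* Put $\delta=1/m$ and $a=1/\log m$. Append $m-1$ independent coordinates of law $\nu_m$ to each NGCA observation, and apply one common Haar matrix $O$. The resulting vectors $Y$ have independent $\nu_m$ coordinates along an exchangeable frame with $u_1=O(u,0)$. They are standard Gaussian on its orthogonal complement.

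With fresh Gaussian noise, set
$$
X=aY+\sqrt{1-a^2(1-\delta)}\,Z'.
$$
Then $X\sim P_G$, where $G$ is the law of
$$
\theta=a\sum_j\vartheta_ju_j+a\sqrt\delta\,W_\perp
$$
and $W_\perp$ is standard Gaussian on the complement. We have $|\theta|^2/a^2=\sum_j\vartheta_j^2+\delta|W_\perp|^2$, so $\mathbb Ee^{|\theta|^2/a^2}\le C$. Thus $\mathbb P(|\theta|>1)\le Ce^{-\log^2m}$. Conditioning $G$ on the unit ball changes $P_G$ by less than every inverse polynomial.

Put $s^2=1+a^2\delta$ and $\rho=a/s$. Then $X/s=\rho Y+\sqrt{1-\rho^2}Z'$. This vector is centered and isotropic, so its fourth Hermite coefficient is its fourth cumulant tensor:
$$
\mathbb E\,\mathrm{He}_4(X/s)=\lambda S,\qquad\lambda=\rho^4\delta(1-3\delta).
$$
Its density ratio has the form $f=\prod_j(1+g(\langle u_j,\cdot\rangle))$. The added noise multiplies the $\ell$th Hermite coefficient by $\rho^\ell$, and the coefficients of $\nu_m$ of orders one to three vanish. Hence $\|g\|_2\le C\rho^4\delta\le C\lambda$, and
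$$
\|f-1\|_2^2=(1+\|g\|_2^2)^m-1\le C\kappa^2.
$$
So (3.4) holds, with $\kappa\asymp m^{-1/2}\log^{-4}m$.

Choose $\eta'>0$ with $(1/2+\eta')(8-\eta)<4$, and set $\varepsilon=\kappa m^{-\eta'}$. The supposed learner uses at most $m^{4-\eta''}$ samples for some $\eta''>0$, and $d\ge p$. Pad the samples and run it. As in part (i), Theorem 3.2 and exchangeability give a list containing a vector of correlation at least $0.9$ with $u$, with probability at least $2/3-o(1)$.

To select a candidate, use $m^3$ fresh observations $Y^0$ from the original problem. The variable $\mathrm{He}_4(\langle v,Y^0\rangle)$ has mean $\delta(1-3\delta)\langle u,v\rangle^4$ and bounded variance. Median-of-means estimates all these means to error $O(\sqrt{\log m/m^3})=o(\delta)$, with probability $1-o(1)$. The candidate with the largest estimate recovers $u$, contradicting Assumption 2.2. ∎

### 3.4 Efficient Estimation

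In this subsection $R$ is fixed, constants may depend on $R$, and $\varepsilon\le1/10$. Write
$$
\omega(\varepsilon)=\exp\Big(\frac{C\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)=\varepsilon^{-o(1)}.
$$

**Theorem 3.5 (Efficient Estimation).** *There are learners of accuracy $\varepsilon$ that run in time polynomial in $d$ and their sample size, and return both an evaluator and a sampler. They use*
$$
\omega(\varepsilon)\,\frac{kd+k^2\min(k,d)}{\varepsilon^2}\,\log(2kd)\quad\text{samples on }\mathcal G_{k,d}(R),
$$
$$
\omega(\varepsilon)\Big(\frac d{\varepsilon^4}+\frac{\min(d,\varepsilon^{-2})}{\varepsilon^6}\Big)\log(2d)\quad\text{samples on }\mathcal G_d(R).
$$

We begin with a rank-one unbiased estimator of each moment tensor.

**Lemma 3.6.** *Let $\Xi=X+\mathrm iW$, where $X\sim P_G$ with $G\in\mathcal G_d(R)$, and $W\sim\gamma$ is independent of $X$. Then $\mathbb E\Xi^{\otimes\ell}=M_\ell$. For every real tensor $A$,*
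$$
\mathbb E|\langle A,\Xi^{\otimes\ell}\rangle|^2\le\sigma_\ell^2|A|^2,\qquad\sigma_\ell^2=3^\ell\,\ell!\,e^{R^2}.
$$

*Proof.* We may take $A$ symmetric. Write $\Xi=\theta+\zeta$ with $\zeta=Z+\mathrm iW$. The law of $\zeta$ is invariant under complex phases. Hence its positive tensor powers have mean zero, and powers of different orders are orthogonal. Wick's formula gives $\mathbb E|\langle A',\zeta^{\otimes j}\rangle|^2=2^jj!|A'|^2$ for symmetric $A'$. Expanding conditionally on $\theta$ bounds the second moment by
$$
|A|^2\sum_j\binom\ell j^22^jj!R^{2(\ell-j)}
=|A|^2\ell!\sum_j\binom\ell j2^j\frac{R^{2(\ell-j)}}{(\ell-j)!}\le\sigma_\ell^2|A|^2.\qquad∎
$$

*Proof of Theorem 3.5.* Take $L=\lceil C\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$, so that $\sum_{\ell>L}R^{2\ell}/\ell!\le\varepsilon^6$. Split the data into $L+1$ batches of size $N$. Given a rank $r$, to be chosen below, set
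$$
J=\max\{d,\ r\min(r,d)\},\qquad\varrho^2=J\log(2J)/N.
$$

*Step 1: recursive subspaces.* We construct $V_j\subset U_j\subset(\mathbb R^d)^{\otimes j}$, where $U_1=\mathbb R^d$ and $U_j=V_{j-1}\otimes V_1$ for $j\ge2$. Each $V_j$ will have dimension at most $r$, so $\dim U_j\le J$.

Let $A_j$ be the second-moment matrix of the projection of $\theta^{\otimes j}$ onto $U_j$. Let $y$ be the coordinate vector of the projection of $\Xi^{\otimes j}$ onto $U_j$, and put $Y=\mathrm{Re}(yy^\top)$, without conjugation. Conditionally on the earlier batches, Lemma 3.6 gives $\mathbb EY=A_j$. Applying it to each coordinate of $Yv$, for a unit vector $v$, gives $\|\mathbb EY^2\|_{\rm op}\le J\sigma_{2j}^2$.

We use Minsker's matrix mean estimator [18]. Let $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$, and let $Y_i$ be independent copies of a symmetric matrix of size at most $J$ with $\|\mathbb EY^2\|_{\rm op}\le\mathsf v$. For $t>0$, the estimator $\hat A=(Nt)^{-1}\sum_i\psi(tY_i)$ satisfies
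$$
\mathbb P(\|\hat A-\mathbb EY\|_{\rm op}\ge x)\le2J\exp(-Ntx+Nt^2\mathsf v/2).
$$
Apply it to batch $j$, with $\mathsf v=J\sigma_{2j}^2$ and $t^2=\log(2J)/(N\mathsf v)$. Integrating the tail and using $(2j)!\le4^j(j!)^2$, we find that $\epsilon_j=\|\hat A_j-A_j\|_{\rm op}$ obeys
$$
\mathbb E\epsilon_j^2\le C^j(j!)^2\varrho^2.\tag{3.8}
$$

Let $V_j$ be spanned by the top $\min(r,\dim U_j)$ eigenvectors of $\hat A_j$. Let $\Pi_j$ project onto $V_j$, and let $Q_j$ project onto its orthogonal complement within $U_j$. Put $\Pi_0=1$. Weyl's inequality gives
$$
\tau_j:=\|Q_jA_jQ_j\|_{\rm op}\le\lambda_{r+1}(A_j)+2\epsilon_j,\tag{3.9}
$$
where an absent eigenvalue is zero. Telescoping gives the orthogonal decomposition
$$
\Pi_1^{\otimes\ell}=\Pi_\ell+\sum_{j=2}^\ell Q_j\otimes\Pi_1^{\otimes(\ell-j)}.\tag{3.10}
$$
We will also use the following inequality for arbitrary random vectors $x,y$:
$$
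|\mathbb E\,x\otimes y|^2\le\|\mathbb Exx^\top\|_{\rm op}\,\mathbb E|y|^2.\tag{3.11}
$$
It follows by applying Cauchy–Schwarz to $\mathbb E[xy_i]$ for each coordinate $y_i$. Finally, let $\bar M_\ell$ be the average of $\mathrm{Re}\,\Xi^{\otimes\ell}$ over the last batch.

*Step 2: finite mixtures.* Take $r=k$. Every $A_j$ has rank at most $k$, so
$$
\tau_j\le2\epsilon_j,\qquad\mathbb E_\theta|Q_j\theta^{\otimes j}|^2\le k\tau_j.
$$
Define $\hat M_\ell=\mathrm{Sym}(\mathcal L_\ell\bar M_\ell)$, where
$$
\mathcal L_\ell=\Pi_\ell+\ell\,Q_1\otimes\Pi_{\ell-1}+\sum_{j=2}^\ell Q_j\otimes\Pi_{\ell-j}.
$$
The terms after $\Pi_\ell$ estimate the correlation between each discarded component and the retained features. The projections in this sum have orthogonal ranges, so $|\mathcal L_\ell|^2\le3\ell^2kJ$. By Lemma 3.6, the conditional variance of $\hat M_\ell$ is at most $3\ell^2kJ\sigma_\ell^2/N$.

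There is no bias for $\ell=1$. For $\ell\ge2$, write $\theta=a+b$ with $a=\Pi_1\theta$. Let $E_\ell$ be the orthogonal component of $M_\ell$ with at least two factors in $V_1^\perp$. Take an independent copy $a'+b'$, and put $x=\langle a,a'\rangle$ and $y=\langle b,b'\rangle$. Since $|x|+|y|\le R^2$,
$$
|E_\ell|^2=\mathbb E[(x+y)^\ell-x^\ell-\ell x^{\ell-1}y]
\le\ell^2R^{2\ell-4}|\mathbb Ebb^\top|^2\le\ell^2R^{2\ell-4}k\tau_1^2.
$$
By symmetry of $M_\ell$,
$$
M_\ell=E_\ell+\mathrm{Sym}\big[(\Pi_1^{\otimes\ell}+\ell Q_1\otimes\Pi_1^{\otimes(\ell-1)})M_\ell\big].
$$
Subtract $\mathrm{Sym}(\mathcal L_\ell M_\ell)$. Apply (3.10) first to $\Pi_1^{\otimes\ell}$, and then to each difference $\Pi_1^{\otimes(\ell-j)}-\Pi_{\ell-j}$. The bias is then $E_\ell$ plus a sum of at most $2\ell^2$ terms, counted with multiplicity, of the form
$$
\mathrm{Sym}\big[(Q_j\otimes Q_i\otimes\Pi_1^{\otimes(\ell-i-j)})M_\ell\big],\qquad i+j\le\ell.
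$$
By (3.11), each has squared norm at most $k\tau_i\tau_jR^{2(\ell-i-j)}$. By (3.8), $\mathbb E\tau_i\tau_j\le C^\ell i!j!\varrho^2\le C^\ell\ell!\varrho^2$. Adding bias and variance yields
$$
\mathbb E|\hat M_\ell-M_\ell|^2\le C^\ell\ell!\,k\varrho^2.\tag{3.12}
$$

*Step 3: arbitrary mixtures.* Here we use $\hat M_\ell=\mathrm{Sym}(\Pi_\ell\bar M_\ell)$, whose conditional variance is at most $r\sigma_\ell^2/N$. Since $\mathrm{tr}A_j\le R^{2j}$, (3.9) gives $\tau_j\le R^{2j}/r+2\epsilon_j$. Combine (3.10) with
$$
I-\Pi_1^{\otimes\ell}=\sum_{j=1}^\ell\Pi_1^{\otimes(j-1)}\otimes Q_1\otimes I^{\otimes(\ell-j)},
$$
and apply (3.11) to every summand. This gives $|(I-\Pi_\ell)M_\ell|^2\le C^\ell\sum_{j\le\ell}\tau_j$. Therefore
$$
\mathbb E|\hat M_\ell-M_\ell|^2\le C^\ell\ell!\,(1/r+\varrho+r/N).\tag{3.13}
$$

*Step 4: the output.* Draw and store independent $W_1,\dots,W_N\sim\gamma$. Define
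$$
\hat f(x)=1+\frac1N\sum_{t=1}^N\sum_{\ell=1}^L\frac{\mathrm{Re}\langle\hat M_\ell,(x+\mathrm iW_t)^{\otimes\ell}\rangle}{\ell!}.
$$
Its mean over the $W_t$ is $1+\sum_\ell\langle\hat M_\ell,\mathrm{He}_\ell\rangle/\ell!$. By the Wick formula in Lemma 3.6, its variance integrated against $\gamma$ is at most $N^{-1}\sum_\ell2^\ell|\hat M_\ell|^2/\ell!$. Thus (2.1) gives
$$
\mathbb E\|\hat f-f_G\|_2^2\le\varepsilon^6+C^L(\mathcal E+1/N),
$$
where $\mathcal E=k\varrho^2$ in (3.12) and $\mathcal E=1/r+\varrho+r/N$ in (3.13).

In the second case, take $r=\lceil C_1^L/\varepsilon^2\rceil$ with $C_1$ large. In both cases, the stated sample sizes make the right side at most $\varepsilon^2/300$. With probability at least $2/3$, we then have $\|\hat f_+-f_G\|_1\le\varepsilon/10$. Multiplying $\hat f_+$ by the Gaussian density gives the evaluator.

Since $\|f_G\|_2^2\le e^{R^2}$, clipping $\hat f_+$ at $10e^{R^2}/\varepsilon$ adds at most $\varepsilon/10$ to this error. Rejection sampling, stopped after polynomially many trials, gives the sampler.

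No full tensor is stored. For $z\in\mathbb C^d$, the coordinates of $\Pi_jz^{\otimes j}$ and $Q_jz^{\otimes j}$ follow from those of $\Pi_{j-1}z^{\otimes(j-1)}$ and $\Pi_1z$ by matrix operations of size at most $J$. Every contraction above is a sum of products of bilinear forms in these coordinates. The running time is polynomial in $N$, $J$ and $L$. ∎

### 3.5 Sample Complexity in Polynomial Time

We can now state the full characterization.

**Theorem 3.7 (Sharp Sample Exponents).** *Fix $R\ge1$.*

*(i) Let $d=\lceil k^\alpha\rceil$ and $\varepsilon=k^{-B}$, with $\alpha\ge1$ and $B\ge B_0$. Consider the infimum of all $t$ such that $k^t/\varepsilon^2$ samples suffice on $\mathcal G_{k,d}(R)$ for all large $k$. It equals $1+\alpha$ for unrestricted estimators. Under Assumption 2.1, it equals $\max(1+\alpha,3)$ for polynomial-time learners.*

*(ii) Let $d=\lceil\varepsilon^{-\alpha}\rceil$, with $\alpha\ge2$. Consider the infimum of all $t$ such that $\varepsilon^{-t}$ samples suffice on $\mathcal G_d(R)$ for all small $\varepsilon$. It equals $4+\alpha$ for unrestricted estimators. Under Assumption 2.2, it equals $\max(4+\alpha,8)$ for polynomial-time learners.*

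*Proof.* Minimum-distance selection among $M$ densities uses $O(\log(2M)/\varepsilon^2)$ samples and has error at most three times the best error plus $\varepsilon$ [5]. Discretizing weights and means gives an $\varepsilon$-net of the $k$-component mixtures with $\log M=O(kd\log(k/\varepsilon))$. This proves the unrestricted upper bound in (i).

For arbitrary $G$, the empirical measure $G_k$ of $k$ draws from $G$ satisfies $\mathbb E\|f_{G_k}-f_G\|_2^2\le e^{R^2}/k$. The same net with $k\asymp\varepsilon^{-2}$ therefore proves the unrestricted upper bound in (ii).

Lemma A.1 gives both statistical lower bounds, with $k$ a small multiple of $\varepsilon^{-2}$ in (ii). Combining these with Theorems 3.4 and 3.5 gives the polynomial-time exponents. ∎

## 4 Conclusion and Discussions

Under the tensor PCA conjecture, no learner for spherical Gaussian mixtures has both polynomial running time and sample complexity $\tilde O(kd/\varepsilon^2)$. For bounded means, high accuracy and $d\ge k$, polynomial time costs an additional $k^3/\varepsilon^2$ samples, up to subpolynomial factors.

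Three questions remain. First, our constant $B_0$ is large and has not been optimized. Some restriction on accuracy is necessary: when $d=k$ and $B<1/2$, the second bound of Theorem 3.5 is polynomially smaller than $k^3/\varepsilon^2$. Second, we do not determine the sharp exponents for $d<k$, or for $d<\varepsilon^{-2}$ with arbitrary mixing distributions. Third, our lower bound covers unbounded means, but our matching algorithm does not.

# Appendix

## A Auxiliary Result for Theorem 3.7

We need the familiar $kd/\varepsilon^2$ lower bound with all means confined to the unit ball.

**Lemma A.1.** *There are absolute constants $c,k_0>0$ such that, if $k_0\le k\le d$ and $\varepsilon\le c/\sqrt k$, every estimator of accuracy $\varepsilon$ on $\mathcal G_{k,d}(1)$ needs at least $ckd/\varepsilon^2$ samples.*

*Proof.* Let $r=\lfloor k/2\rfloor$, $q=d-r\ge r$ and $0<t^2\le1/2$. For $\sigma\in\{\pm1\}^{r\times q}$, let $G_\sigma$ be uniform on the points
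$$
\pm(e_j/\sqrt2,\ t\sigma_j/\sqrt q),\qquad j\le r.
$$
Write $f_\sigma$ for its mixture density ratio, and $f_0$ for the ratio when $t=0$. Symmetrizing a mixing distribution only deletes its odd moments. Hence (2.1) gives
$$
\|f_\sigma-f_0\|_4^2\le\frac1{r^2}\sum_{i,j}e^{\frac32\mathbf 1\{i=j\}}\big(e^{3t^2\langle\sigma_i,\sigma_j\rangle/q}-1\big).
$$
For uniform $\sigma$, the expectation of the right side is at most $Ct^2/r+\cosh(3t^2/q)^q-1\le C't^2/r$. At least half of all $\sigma$ therefore satisfy $\|f_\sigma-f_0\|_4^2\le2C't^2/r$.

Among these, greedy packing gives $e^{crq}$ matrices at pairwise Hamming distance at least $rq/4$. For two of them, let $F=f_\sigma-f_{\sigma'}$. The off-diagonal blocks of their second moments give $\|F\|_2^2\ge t^2/(2r)$. By Hölder's inequality,
$$
\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge ct/\sqrt r.
$$
On the other hand, $f_0\ge e^{-1/4}$, so
$$
\mathrm{KL}(f_\sigma\gamma\,\|\,f_0\gamma)\le e^{1/4}\|f_\sigma-f_0\|_2^2\le Ct^2/r.
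$$
Take $t$ to be a sufficiently large constant multiple of $\varepsilon\sqrt r$. The mixtures are then more than $2\varepsilon$ apart, and Fano's inequality gives $n\varepsilon^2\ge crq$. ∎

## B Verification of the Properties of $\nu_m$

Put $\delta=1/m$. The law $\nu_m$ is symmetric with variance one, so it matches the first three Gaussian moments. Its fourth cumulant is that of $\vartheta$, namely $\delta-3\delta^2$. Moreover,
$$
\nu_m=(1-\delta)N(0,1-\delta)+\tfrac\delta2N(1,1-\delta)+\tfrac\delta2N(-1,1-\delta).
$$
The first Gaussian has $\chi^2$-divergence $(1-\delta^2)^{-1/2}-1=O(\delta^2)$ from $\gamma$. The other two have bounded divergence for $m\ge2$. The triangle inequality in $L^2(\gamma)$ gives $\|d\nu_m/d\gamma-1\|_2=O(\delta)$, as required.
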